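\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZeroExt}[1]{\ensuremath{\mbox{\tt 0-Ext}[{#1}]}}
\newcommand{\cost}{\operatorname{cost}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\myparagraph}[1]{\vspace{3pt}\noindent{\bf #1~~}}

\title{\Large\bf Generalized minimum $0$-extension problem and random midpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(V,\mu)$ be a finite metric space and $F$ a family of two-element subsets of $V$.
The {\em generalized minimum $0$-extension problem} $\ZeroExt{\mu,F}$ asks for $n$ points of $V$ minimizing
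a weighted sum of their distances to each other, to given points, and to members of $F$.
Extending theorems of Karzanov and Hirai, Dvorak and Kolmogorov showed that the problem is polynomially solvable
when the graph of $\mu$ is {\em $F$-orientable modular}, and NP-hard in all other cases.
The known proofs of tractability, even for $F=\varnothing$, go through a theory of discrete convex functions on graphs.

We give a short proof of the whole classification from the definitions.
An admissible orientation yields a height function $h$ on $V$, and we define a {\em random midpoint} of $x$ and $y$
by minimizing $\pm h(z)+t\mu(z,y)$ over the points $z$ between $x$ and $y$, with a random sign and a uniform $t\in(-1,1)$.
In expectation, this operation does not increase the cost of a fractional solution and strictly decreases its spread.
Hence the basic linear programming relaxation is exact. All hard cases follow from a single reduction from {\sc Max Cut}.
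\end{abstract}

\section{Introduction}

Let $\mu$ be a rational-valued metric on a finite set $V$, and let $F\subseteq\binom V2$.
For $U\subseteq V$ put $\mu(x,U)=\min_{u\in U}\mu(x,u)$.
An instance of $\ZeroExt{\mu,F}$ is a function
\begin{equation}\label{eq:f}
f(x)=\sum_{i=1}^n f_i(x_i)+\sum_{i<j}c_{ij}\,\mu(x_i,x_j)
\end{equation}
to be minimized over $x\in V^n$, where
\begin{equation}\label{eq:unary}
f_i(x_i)=\sum_{v\in V}c_{vi}\,\mu(x_i,v)+\sum_{U\in F}c_{Ui}\,\mu(x_i,U)
\end{equation}
and all coefficients are nonnegative rationals.
The case $F=\varnothing$ is Karzanov's minimum $0$-extension problem~\cite{K98}, which contains the minimum cut
and multiway cut problems. The general case was introduced by Dvorak and Kolmogorov~\cite{DK}.

\subsection{Complexity classifications}

The {\em interval} between $x,y\in V$ is $I(x,y)=\{z\in V\mid \mu(x,z)+\mu(z,y)=\mu(x,y)\}$.
A {\em median} of $x,y,z$ is a point of $I(x,y)\cap I(y,z)\cap I(x,z)$, and $\mu$ is {\em modular} if every triple has a median.
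The graph $H_\mu=(V,E)$ has an edge $xy$, of length $\mu(x,y)$, whenever $x\ne y$ and $I(x,y)=\{x,y\}$.

An orientation $\rightarrow$ of the pairs in $E\cup F$ is {\em admissible} if it obeys two rules:
\begin{itemize}[noitemsep,topsep=2pt]
\item if $(a,b,c,d)$ is a 4-cycle of $H_\mu$ and $a\rightarrow b$, then $d\rightarrow c$;
\item if $xy\in F$ and $x\rightarrow y$, then every shortest $x$-$y$ path of $H_\mu$ is directed from $x$ to $y$.
\end{itemize}
Graph $H_\mu$ is {\em $F$-orientable modular} if $\mu$ is modular and an admissible orientation exists.

\begin{theorem}[{\cite[Theorem 3]{DK}}]\label{th:main}
Problem $\ZeroExt{\mu,F}$ is solvable in polynomial time when $H_\mu$ is $F$-orientable modular, and is NP-hard when it is not.
\end{theorem}

For $F=\varnothing$, hardness is due to Karzanov~\cite{K98,K04} and tractability to Hirai~\cite{H16}.

\myparagraph{Our results}
We give a new proof of Theorem~\ref{th:main}, including the case $F=\varnothing$.
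It takes just two facts from the literature: linear programs can be solved in polynomial time~\cite{Kh},
and finding a maximum cut in an unweighted graph is NP-hard~\cite{GJS}.

\subsection{Discrete convex analysis}

Hirai~\cite{H16,H18} proves tractability by a local analysis.
He defines submodular functions on modular semilattices, attaches such a semilattice to each vertex by means of
a 2-subdivision of the graph, and calls a function $L$-convex if, roughly, it is submodular on each of them.
One then shows that $\mu$ is $L$-convex, that local minima of $L$-convex functions are global,
that a local improvement can be found by linear programming, and that a suitable descent method needs few steps.
Dvorak and Kolmogorov~\cite{DK} carry out this programme for {\em extended modular complexes}, which accommodate the terms $\mu(x_i,U)$.

We replace the local analysis by one inequality that holds for arbitrary pairs of points (Theorem~\ref{th:midpoint}).
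The closest earlier construction is Hirai's {\em fractional join} on a modular semilattice~\cite{H16},
in the parametric form given in~\cite[Section 4]{DK}.
Our operation extends the meet and the fractional join to all oriented modular graphs; see Remark~\ref{rem:join}.
Its analysis rests on the exchange argument that Topkis~\cite{Topkis} used for parametric minimization on lattices.

\subsection{Valued Constraint Satisfaction Problems (VCSPs)}

$\ZeroExt{\mu,F}$ is a finite-valued VCSP.
Kolmogorov, Thapper and \v{Z}ivn\'y~\cite{KTZ} characterized the VCSPs solved by the {\em Basic Linear Programming} (BLP) relaxation
in terms of symmetric fractional polymorphisms, and Thapper and \v{Z}ivn\'y~\cite{TZ} proved that the remaining finite-valued VCSPs are NP-hard.
These theorems lead to a second proof of tractability in~\cite{DK}, showing that BLP is exact.
That proof needs no descent method, but it still relies on the $L$-convexity of $\mu$
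and on the connectivity of sublevel sets of $L$-convex functions.

In this language our random midpoint is an explicit binary fractional polymorphism.
Applying fractional polymorphisms to BLP solutions is a standard idea (see~\cite{KTZ}).
Our operations need not be symmetric, but they satisfy a strict inequality from which exactness of BLP follows directly.
We therefore use neither of the general theorems.

\subsection{Summary of contributions}

The main new ingredients are the random midpoint, the proof that it contracts distances on average,
and the extremal argument that deduces exactness of BLP.
On the hardness side, we observe that a smallest triple without a median produces the same obstruction as a failure of orientability.
Thus one reduction covers both cases, and Karzanov's theorem need not be quoted.
The other results of~\cite{DK}, on general $L$-convex functions and on steepest descent, are outside the scope of this paper.

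\medskip
Section~\ref{sec:background} proves the facts about modular graphs that we need.
Section~\ref{sec:midpoint} defines random midpoints, states their properties and derives the tractability part of Theorem~\ref{th:main}.
The properties are proved in Sections~\ref{sec:proofs} and~\ref{sec:BLPproof}, and the hardness part in Section~\ref{sec:hard}.
Two questions are raised in Section~\ref{sec:open}.

\section{Background on orientable modular graphs}\label{sec:background}

The material of this section is essentially known. Lemma~\ref{lemma:rect}(b) appears in~\cite[Section 5]{DK},
and Lemma~\ref{lemma:height} is a form of the fact that opposite edges of a rectangle agree in length and direction
(see~\cite{Bandelt} and~\cite[Section 2.2]{H16}). Full proofs are included.

\myparagraph{Geodesics}
A sequence $(u_0,\ldots,u_k)$ of points, not necessarily distinct, is {\em geodesic} if $\mu(u_0,u_k)=\sum_{i=1}^k\mu(u_{i-1},u_i)$.
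By the triangle inequality, a geodesic sequence stays geodesic when we delete a term, or insert a point of $I(u_{i-1},u_i)$
between $u_{i-1}$ and $u_i$. These two rules will be used without comment.
They show that $I(u,y)\subseteq I(x,y)$ for $u\in I(x,y)$, and that any two points are joined by a geodesic path in $H_\mu$.

\myparagraph{Rectangles}
A quadruple $(a,b,c,d)$ of points, not necessarily distinct, is a {\em rectangle} if $b,d\in I(a,c)$ and $a,c\in I(b,d)$.
This notion is invariant under cyclic shifts and reversal.
In a rectangle we have $\mu(a,b)+\mu(b,c)=\mu(a,d)+\mu(d,c)$ and $\mu(b,a)+\mu(a,d)=\mu(b,c)+\mu(c,d)$.
So opposite sides have equal length:
\begin{equation}\label{eq:opposite}
\mu(a,b)=\mu(d,c),\qquad \mu(a,d)=\mu(b,c).
\end{equation}

\begin{lemma}\label{lemma:rect}
Let $\mu$ be modular.
\begin{itemize}[noitemsep,topsep=2pt]
\item[{\rm (a)}] If $u,v$ are distinct neighbors of $z$ then $z\in I(u,v)$. In particular, every 4-cycle is a rectangle.
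\item[{\rm (b)}] If $(a,b,c,d)$ is a rectangle and $p\in I(a,b)$, then there is $q\in I(c,d)$ such that $(a,p,q,d)$ and $(b,p,q,c)$ are rectangles.
\item[{\rm (c)}] If $(a,b,c,d)$ is a rectangle and $cd\in E$, then $ab\in E$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A median of $z,u,v$ lies in $I(z,u)\cap I(z,v)=\{z\}$.

(b) Let $q$ be a median of $p,c,d$. The sequences $(a,p,b,c)$, $(b,p,a,d)$ and $(a,d,q,c)$ are geodesic.
From the first two, so are $(a,p,q,c)$ and $(b,p,q,d)$.
Thus $p,d\in I(a,q)$ and $a,q\in I(p,d)$, i.e.\ $(a,p,q,d)$ is a rectangle. The second claim is symmetric.

(c) We have $a\ne b$ by~\eqref{eq:opposite}.
A point $p\in I(a,b)-\{a,b\}$ would give, by (b) and~\eqref{eq:opposite}, a point $q\in I(c,d)-\{c,d\}$.
\end{proof}

\myparagraph{Height function}
The orientation enters the tractability proof only through the next lemma.

\begin{lemma}\label{lemma:height}
If $H_\mu$ is $F$-orientable modular then there is a function $h:V\rightarrow\RR$ such that
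\begin{itemize}[noitemsep,topsep=2pt,leftmargin=34pt]
\item[{\rm (H1)}] $|h(x)-h(y)|\le\mu(x,y)$ for all $x,y\in V$, with equality if $xy\in E\cup F$;
\item[{\rm (H2)}] $h(a)+h(c)=h(b)+h(d)$ for every rectangle $(a,b,c,d)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix an admissible orientation. For each edge $u\rightarrow v$ put $s(u,v)=\mu(u,v)$ and $s(v,u)=-\mu(u,v)$.
Admissibility, Lemma~\ref{lemma:rect}(a) and~\eqref{eq:opposite} give
\begin{equation}\label{eq:s}
s(a,b)=s(d,c)\qquad\mbox{for every 4-cycle }(a,b,c,d).
\end{equation}
Choose $r\in V$ and set $h(r)=0$. Process the other points $z$ in order of increasing distance from $r$,
and set $h(z)=h(u)+s(u,z)$, where $u$ is a neighbor of $z$ in $I(r,z)$.
We show by induction that the choice of $u$ does not matter.
Let $v\ne u$ be another such neighbor, and let $w$ be a median of $r,u,v$.
The sequences $(r,w,u,z)$ and $(r,w,v,z)$ are geodesic, so $(w,u,z,v)$ is a rectangle by Lemma~\ref{lemma:rect}(a),
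and a 4-cycle by Lemma~\ref{lemma:rect}(c). The induction hypothesis and~\eqref{eq:s} give
$$
h(u)+s(u,z)=h(w)+s(w,u)+s(u,z)=h(w)+s(v,z)+s(w,v)=h(v)+s(v,z).
$$
For any edge $uv$, a median of $r,u,v$ equals $u$ or $v$, so $u\in I(r,v)$ or $v\in I(r,u)$.
In both cases $h(v)-h(u)=s(u,v)$. Summing along a shortest $x$-$y$ path proves (H1),
since for $xy\in E\cup F$ all summands have the same sign.

We prove (H2) by induction on the perimeter. If some side has length zero then so does the opposite one, and (H2) is trivial.
If all sides are edges then the rectangle is a 4-cycle, and (H2) is~\eqref{eq:s}.
Otherwise we may assume that there is $p\in I(a,b)-\{a,b\}$.
Lemma~\ref{lemma:rect}(b) gives two rectangles of smaller perimeter, and hence $h(a)-h(d)=h(p)-h(q)=h(b)-h(c)$.
\end{proof}

\section{Random midpoints}\label{sec:midpoint}

From here until the end of Section~\ref{sec:BLPproof}, graph $H_\mu$ is $F$-orientable modular and $h$ is as in Lemma~\ref{lemma:height}.
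Given a sign $\sigma\in\{-1,+1\}$ and a number $t\in(-1,1)$, write
$$
\varphi_y(z)=\sigma h(z)+t\,\mu(z,y)\qquad (y,z\in V).
$$
Call $t$ {\em generic} if, for both signs and all $y,z,z'\in V$, the equality $\varphi_y(z)=\varphi_y(z')$ implies $\mu(z,y)=\mu(z',y)$.
All but finitely many $t$ are generic, and $t$ is generic if and only if $-t$ is.

\begin{lemma}\label{lemma:monotone}
Let $t$ be generic and $x\in I(x',y)$.
If $a$ minimizes $\varphi_y$ over $I(x,y)$ and $b$ minimizes $\varphi_y$ over $I(x',y)$, then $a\in I(b,y)$.
\end{lemma}

For $x=x'$ the lemma gives both $a\in I(b,y)$ and $b\in I(a,y)$, so $a=b$. The minimizer in the following definition is thus unique.

\begin{definition}
For a sign $\sigma$ and a generic $t$, define operation $g_{\sigma,t}:V\times V\rightarrow V$ by
$$
g_{\sigma,t}(x,y)=\argmin_{z\in I(x,y)}\;\big[\sigma h(z)+t\,\mu(z,y)\big].
$$
The {\em random midpoint} is the random operation $g=g_{\sigma,t}$, where $\sigma\in\{-1,+1\}$ and $t\in(-1,1)$ are independent and uniform.
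\end{definition}

Below, $\EE$ always denotes expectation over $g$. The same $g$ is used for all arguments in a formula.

\begin{theorem}\label{th:midpoint}
The following holds for all $x,y,x',y'\in V$.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item[{\rm (a)}] $\EE\,\mu(g(x,y),g(x',y'))\le\frac12\mu(x,x')+\frac12\mu(y,y')$.
\item[{\rm (b)}] The inequality in {\rm (a)} is strict if $x\ne y$ and $(x',y')=(y,x)$.
\item[{\rm (c)}] If $x=y$ or $xy\in F$, then $g(x,y)\in\{x,y\}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:join}
On a directed path, $g$ is $\min$ or $\max$ with equal probability.
On the path $0\rightarrow1\leftarrow2\rightarrow3\leftarrow4$ with unit lengths, $g(0,4)$ is uniform on $\{0,1,3,4\}$.
On a modular semilattice, the coordinates $(\alpha,\beta)$ on $I(x,y)$ used in~\cite[Section 4]{DK} satisfy
$h=\alpha+\beta$ and $\mu(\cdot,y)=\alpha-\beta$ up to additive constants.
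So there $g_{+1,t}$ is the meet, and $g_{-1,t}$ is the component $\vee_\theta$ of the fractional join with $\theta=(1+t)/2$.
These examples play no role in the proofs.
\end{remark}

\myparagraph{The BLP relaxation}
It is convenient to allow constraints $x_i\in D_i$, where each $D_i$ is $V$, a singleton, or a member of $F$.
(This also covers the formulation of $\ZeroExt{\mu,F}$ with hard constraints in~\cite{DK}.)
A {\em fractional solution} $p$ consists of a probability distribution $p_i$ on $D_i$ for each $i$,
and a distribution $p_{ij}$ on $D_i\times D_j$ with marginals $p_i$ and $p_j$ for each $i<j$.
BLP, known in this setting as the earthmover relaxation~\cite{CKNZ}, is the linear program of minimizing
$$
\cost(p)=\sum_i\sum_{x}p_i(x)f_i(x)+\sum_{i<j}c_{ij}\sum_{x,x'}p_{ij}(x,x')\,\mu(x,x')
$$
over all fractional solutions. The solutions in which every $p_i$ is a point mass correspond to the labelings
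$x\in D_1\times\cdots\times D_n$, and have cost $f(x)$.

\begin{theorem}\label{th:BLP}
The optimal value of BLP equals the minimum of $f$ over $D_1\times\cdots\times D_n$.
\end{theorem}

The tractability part of Theorem~\ref{th:main} follows by the usual self-reduction.
For $i=1,\ldots,n$ in turn, replace $D_i$ by a singleton $\{v\}\subseteq D_i$ that leaves the BLP value unchanged.
By Theorem~\ref{th:BLP} such $v$ exists, and the final singletons form a minimizer of $f$.
This takes at most $n|V|+1$ linear programs of polynomial size.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lemma:monotone}: monotonicity}

Let $p$ be a median of $x',a,b$ and $q$ a median of $y,a,b$.
Since $a,b\in I(x',y)$, the sequences $(x',p,a,q,y)$ and $(x',p,b,q,y)$ are geodesic.
Hence $(p,a,q,b)$ is a rectangle, and by~\eqref{eq:opposite}
$$
\mu(p,y)-\mu(a,y)=\mu(p,a)=\mu(b,q)=\mu(b,y)-\mu(q,y).
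$$
Together with (H2) this gives
$$
\varphi_y(p)+\varphi_y(q)=\varphi_y(a)+\varphi_y(b).
$$
Now $p\in I(x',y)$ and $q\in I(a,y)\subseteq I(x,y)$, so $\varphi_y(p)\ge\varphi_y(b)$ and $\varphi_y(q)\ge\varphi_y(a)$.
Both inequalities must be equalities. As $t$ is generic, we get $\mu(q,y)=\mu(a,y)$, and then $q\in I(a,y)$ forces $q=a$.
Thus $a=q\in I(b,y)$. \qed

\subsection{Proof of Theorem~\ref{th:midpoint}: properties of the random midpoint}

\myparagraph{(a)}
We first justify the name ``midpoint'' by showing that
\begin{equation}\label{eq:half}
\EE\,\mu(g(x,y),y)=\tfrac12\mu(x,y).
\end{equation}
For $t\in[-1,1]$ let $L_\sigma(t)=\min_{z\in I(x,y)}[\sigma h(z)+t\mu(z,y)]$.
This function is continuous and piecewise linear, and its slope at a generic $t$ is $\mu(g_{\sigma,t}(x,y),y)$.
By (H1), the minimum for $t=1$ is attained at $z=y$.
Since $-\mu(z,y)=\mu(z,x)-\mu(x,y)$ on $I(x,y)$, the minimum for $t=-1$ is likewise attained at $z=x$. Therefore
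$$
\int_{-1}^1\mu(g_{\sigma,t}(x,y),y)\,dt=L_\sigma(1)-L_\sigma(-1)=\sigma h(y)-\sigma h(x)+\mu(x,y).
$$
Adding over the two signs and dividing by 4 gives~\eqref{eq:half}.

Next we move the first argument. If $x\in I(x',y)$, then $g(x,y)\in I(g(x',y),y)$ by Lemma~\ref{lemma:monotone}, and~\eqref{eq:half} yields
\begin{align*}
\EE\,\mu(g(x,y),g(x',y))&=\EE\,\mu(g(x',y),y)-\EE\,\mu(g(x,y),y)\\
&=\tfrac12\mu(x',y)-\tfrac12\mu(x,y)\;=\;\tfrac12\mu(x,x').
\end{align*}
For arbitrary $x,x'$, take a median $m$ of $x,x',y$. The case just treated applies to $m\in I(x,y)$ and to $m\in I(x',y)$,
so the triangle inequality through $g(m,y)$ gives
\begin{equation}\label{eq:first}
\EE\,\mu(g(x,y),g(x',y))\le\tfrac12\mu(x,m)+\tfrac12\mu(m,x')=\tfrac12\mu(x,x').
\end{equation}
Finally, $g_{\sigma,t}(x,y)=g_{\sigma,-t}(y,x)$ for all $x,y$, because $\mu(z,x)+\mu(z,y)$ is constant on $I(x,y)$.
So swapping the arguments of $g$ does not change its distribution, and~\eqref{eq:first} also gives
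$\EE\,\mu(g(x',y),g(x',y'))\le\frac12\mu(y,y')$. Adding the two bounds proves (a).

\myparagraph{(b)}
Put $p=g(x,y)$ and $q=g(y,x)$. Both points lie in $I(x,y)$, so
$$
2\mu(p,q)\le[\mu(p,x)+\mu(x,q)]+[\mu(p,y)+\mu(y,q)]=2\mu(x,y).
$$
Equality makes $(x,p,y,q)$ a rectangle, and then $h(p)+h(q)=h(x)+h(y)$ by (H2).
It thus suffices to show that the last identity fails with positive probability.

Let $u$ be a neighbor of $y$ in $I(x,y)$. By (H1), one of the two signs satisfies $\sigma h(u)=\sigma h(y)-\mu(u,y)$.
For this sign and every generic $t\in(0,1)$ we have
$$
\sigma h(p)\le\varphi_y(p)\le\varphi_y(u)<\sigma h(y)
\qquad\mbox{and}\qquad
\sigma h(q)\le\varphi_x(q)\le\varphi_x(x)=\sigma h(x).
$$
So the identity fails with probability at least $1/4$.

\myparagraph{(c)}
The case $x=y$ is clear. If $xy\in F$, then (H1) gives $h(x)=h(y)+\tau\mu(x,y)$ for some $\tau\in\{-1,+1\}$,
and the inequalities in (H1) force $h(z)=h(y)+\tau\mu(z,y)$ for all $z\in I(x,y)$.
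On this interval we thus have $\varphi_y(z)=\sigma h(y)+(\sigma\tau+t)\mu(z,y)$ with $\sigma\tau+t\ne0$.
The minimizer is $x$ or $y$. \qed

\section{VCSP proofs}

\subsection{Proof of Theorem~\ref{th:BLP}: exactness of BLP}\label{sec:BLPproof}

Let $U$ be a singleton or a member of $F$, and let $u,v\in U$ be nearest to points $x,y\in V$ respectively.
Then $g(u,v)\in U$ by Theorem~\ref{th:midpoint}(c), so Theorem~\ref{th:midpoint}(a) gives
$$
\EE\,\mu(g(x,y),U)\le\EE\,\mu(g(x,y),g(u,v))\le\tfrac12\mu(x,U)+\tfrac12\mu(y,U).
$$
Consequently, every unary term~\eqref{eq:unary} satisfies
\begin{equation}\label{eq:fi}
\EE\,f_i(g(x,y))\le\tfrac12f_i(x)+\tfrac12f_i(y).
\end{equation}

The optimal solutions of BLP form a nonempty compact set. Choose one of them, $p$, that minimizes the {\em spread}
$$
S(p)=\sum_i\sum_{x,x'}p_i(x)p_i(x')\,\mu(x,x').
$$
For a fixed operation $g$, let $p^g_i$ be the distribution of $g(x,y)$, where $x$ and $y$ are drawn independently from $p_i$.
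Let $p^g_{ij}$ be the distribution of $(g(x,y),g(x',y'))$, where $(x,x')$ and $(y,y')$ are drawn independently from $p_{ij}$.
The marginals of $p^g_{ij}$ are $p^g_i$ and $p^g_j$, and $p^g_i$ is supported on $D_i$ by Theorem~\ref{th:midpoint}(c).
So $p^g$ is a fractional solution.

Theorem~\ref{th:midpoint}(a) and~\eqref{eq:fi} give $\EE\cost(p^g)\le\cost(p)$.
Hence $p^g$ is optimal with probability one, and the choice of $p$ implies $\EE\,S(p^g)\ge S(p)$.
On the other hand, Theorem~\ref{th:midpoint}(a) also gives
$$
\EE\,S(p^g)=\sum_i\sum_{x,y,x',y'}p_i(x)p_i(y)p_i(x')p_i(y')\;\EE\,\mu(g(x,y),g(x',y'))\;\le\;S(p).
$$
If the support of some $p_i$ contained two points $x\ne y$, then the term with $(x',y')=(y,x)$ would make
this inequality strict, by Theorem~\ref{th:midpoint}(b).
So every $p_i$ is a point mass, and the optimum of BLP is attained by a labeling. \qed

\subsection{Proof of the hardness direction of Theorem~\ref{th:main}}\label{sec:hard}

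Now let $\mu$ and $F$ be arbitrary.
As in~\cite{DK}, we use the graph of pairs introduced by Kolmogorov and \v{Z}ivn\'y~\cite{KZ}.
Reductions from {\sc Max Cut} of this kind go back to~\cite{DJPSY}, and the use of a smallest triple without a median to
Karzanov~\cite{K98,K04}. A related hardness condition on triples appears in~\cite{HM}.

Call an ordered pair $(a,b)$ of distinct points {\em conservative} if some function $\psi_{ab}$ of the form~\eqref{eq:unary}
has $\argmin\psi_{ab}=\{a,b\}$. For conservative pairs write
$$
(a,b)\sim(c,d)\qquad\mbox{if}\qquad\mu(a,c)+\mu(b,d)<\mu(a,d)+\mu(b,c).
$$
This relation is symmetric, and is preserved when both pairs are reversed.

\begin{lemma}\label{lemma:twist}
If there are conservative pairs $(a_0,b_0)\sim(a_1,b_1)\sim\cdots\sim(a_k,b_k)$ with $(a_k,b_k)=(b_0,a_0)$,
then $\ZeroExt{\mu,F}$ is NP-hard.
\end{lemma}
\begin{proof}
Suppose that $(a,b)\sim(c,d)$. We construct an instance in two variables $x,y$ whose minimizers are exactly $(a,c)$ and $(b,d)$.
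On $\{a,b\}\times\{c,d\}$ the quantities $\xi=\mu(x,a)/\mu(a,b)$ and $\eta=\mu(y,c)/\mu(c,d)$ are $0/1$ coordinates, and
$$
\mu(x,y)=\kappa|\xi-\eta|+\alpha\xi+\beta\eta+\gamma,\qquad 2\kappa=\mu(a,d)+\mu(b,c)-\mu(a,c)-\mu(b,d)>0,
$$
for suitable rationals $\alpha,\beta,\gamma$.
The term $\alpha\xi$ becomes constant after adding a nonnegative multiple of $\xi$ or of $1-\xi=\mu(x,b)/\mu(a,b)$,
and $\beta\eta$ is handled in the same way. Adding a large multiple of $\psi_{ab}(x)+\psi_{cd}(y)$ then gives the desired instance.

Summing these instances along the chain, we obtain a fixed instance $G(z_0,\ldots,z_k)$ with exactly two minimizers,
$A=(a_0,\ldots,a_k)$ and $B=(b_0,\ldots,b_k)$.
Given a graph with edge set $Q$, take a tuple $z^i=(z^i_0,\ldots,z^i_k)$ of variables for each vertex $i$, and form the instance
$$
M\sum_i G(z^i)+\sum_{ij\in Q,\;i<j}\mu(z^i_0,z^j_k).
$$
For a large enough $M=O(|Q|+1)$, every minimizer has $z^i\in\{A,B\}$ for all $i$.
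For such labelings, edge $ij$ contributes $\mu(a_0,b_0)>0$ if $z^i=z^j$, and $0$ otherwise.
So the minimizers correspond to the maximum cuts of the graph.
\end{proof}

It remains to find such a chain when $H_\mu$ is not $F$-orientable modular.

\myparagraph{Case 1: $\mu$ is not modular.}
Among the triples without a median, choose $a,b,c$ with the smallest perimeter $\mu(a,b)+\mu(b,c)+\mu(a,c)$.
None of the three points lies in the interval between the other two, since it would be a median.
So the points are distinct and all three triangle inequalities are strict. We claim that
\begin{equation}\label{eq:tent}
a\in I(u,c)\quad\mbox{or}\quad b\in I(u,c)\qquad\mbox{for every }u\in I(a,b).
\end{equation}
Suppose that $a\notin I(u,c)$. Then $u,b,c$ has smaller perimeter than $a,b,c$, and so has a median $m$.
As $m\in I(a,b)\cap I(b,c)$, any median of $a,m,c$ would be a median of $a,b,c$; hence there is none.
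But the perimeter of $a,m,c$ equals that of $a,b,c$ minus $2\mu(m,b)$. Therefore $b=m\in I(u,c)$, which proves~\eqref{eq:tent}.

Next we show that $(a,b)$ and $(b,a)$ are conservative. By symmetry assume $\mu(a,c)\ge\mu(b,c)$, and put
$$
\lambda=\frac{\mu(a,c)-\mu(b,c)}{\mu(a,b)}\in[0,1),\qquad \chi(u)=\mu(u,c)+\lambda\mu(u,a).
$$
For $u\in I(a,b)$, the difference $\chi(u)-\mu(a,c)$ equals $(1+\lambda)\mu(u,a)$ in the first case of~\eqref{eq:tent},
and $(1-\lambda)\mu(u,b)$ in the second. So the minimizers of $\chi$ on $I(a,b)$ are exactly $a$ and $b$.
Adding a large multiple of $\mu(u,a)+\mu(u,b)$ to $\chi(u)$ gives the required function $\psi_{ab}$.

The same argument applies to the other two sides of the triple. The strict triangle inequalities now say that
$$
(a,b)\sim(a,c)\sim(b,c)\sim(b,a),
$$
and Lemma~\ref{lemma:twist} applies.

\myparagraph{Case 2: $\mu$ is modular, but no orientation is admissible.}
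Let $P$ be the set of ordered pairs $(a,b)$ with $ab\in E\cup F$. They are all conservative:
take $\psi_{ab}=\mu(\cdot,a)+\mu(\cdot,b)$ if $ab\in E$, and $\psi_{ab}=\mu(\cdot,\{a,b\})$ otherwise.
Suppose that no connected component of the graph $(P,\sim)$ contains a pair together with its reverse.
Then reversal matches each component with a different one.
Select one component from each matched couple, and orient $a\rightarrow b$ when $(a,b)$ lies in a selected component.
We check the two rules of admissibility.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item A 4-cycle $(a,b,c,d)$ is a rectangle by Lemma~\ref{lemma:rect}(a).
So $\mu(a,d)<\mu(a,c)$ and $\mu(b,c)<\mu(b,d)$, which gives $(a,b)\sim(d,c)$.
\item Let $xy\in F$, and let a shortest $x$-$y$ path traverse an edge from $a$ to $b$.
Then $\mu(x,a)<\mu(x,b)$ and $\mu(y,b)<\mu(y,a)$, which gives $(x,y)\sim(a,b)$.
\end{itemize}
The orientation is thus admissible, a contradiction.
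So some pair is connected to its reverse, and Lemma~\ref{lemma:twist} applies again.
This completes the proof of Theorem~\ref{th:main}. \qed

\section{Open questions}\label{sec:open}

We have used the random midpoint only for the functions that occur in $\ZeroExt{\mu,F}$.
It would be interesting to know how far it reaches.
\begin{itemize}
\item Does every $L$-convex function $f$ on an extended modular complex, in the sense of~\cite{DK},
satisfy $\EE\,f(g(x,y))\le\frac12f(x)+\frac12f(y)$?
\item The argument of Section~\ref{sec:BLPproof} allows terms $\mu(x_i,U)$ for any nonempty set $U$ that is closed under all operations $g_{\sigma,t}$.
When $F$ may contain sets of any size, is the problem NP-hard unless some admissible orientation of $H_\mu$ makes every member of $F$ closed?
\end{itemize}

\end{document}
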